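\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\COND}{\mathsf{COND}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Equivalence Testing with Faulty Answers:\\ A Sharp Threshold for Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With conditional samples, the equivalence of two distributions on $[n]$ can be
tested by $\tilde O(\log n)$ queries issued in two parallel batches
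(Chakraborty, Chakraborty, Kumar and Meel), or even in one (Kamath). We ask
whether such testers can be made fault tolerant. Suppose that an adversary, who
sees the answers, may alter an $\alpha$ fraction of those in each batch.

Fix a distance $\epsilon\le 1/16$ and any $\delta>0$. For every sufficiently
small constant $\alpha$, we prove that the query complexity has a sharp
threshold at $r^*=\log\log n/\log(1/\alpha)$ batches. It is
$n^{\Theta(\alpha/\epsilon)}$ for every number of batches from $1$ to
$(1-\delta)r^*$, and it is $\tilde O(\log\log n)$ from $(1+\delta)r^*$ batches
on. Even if the adversary may only erase answers, every constant number of
batches requires polynomially many queries, and polylogarithmically many queries
require $\Omega(\log\log n)$ batches.
\end{abstract}

\section{Introduction}

In \emph{equivalence testing} we have access to two unknown distributions $\mcP$
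and $\mcQ$ on $[n]$, and must tell whether they coincide or are $\epsilon$-far in
total variation distance. Ordinary samples are needed in numbers polynomial in
$n$. The conditional sampling model $\COND$~\cite{CFGM16,CRS15}, in which the
tester names a set and receives a sample conditioned on it, lowers the cost to
$\tilde O(\log\log n)$~\cite{FJOPS15}.

That tester asks its queries one after another. With parallel implementations in
mind, Chakraborty, Chakraborty, Kumar and Meel~\cite{CCKM24} showed that
$\tilde O(\log n)$ queries suffice with one round of adaptivity, that is, in two
batches. Kamath~\cite{Kam26} later obtained the same bound with a single batch.
So parallelism appears to be cheap.

When a batch is spread over many machines, some answers may be wrong or missing.
The tester of~\cite{CCKM24} tries about $\log n$ scales, and its analysis
guarantees that just one of them is informative. Its guarantee can therefore be
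destroyed by damaging a vanishing fraction of the answers. One would hope to
repair this with some redundancy, or with a few more batches.

We show that no such repair exists. Let an adversary who sees the answers alter
an $\alpha$ fraction of each batch. For fixed $\epsilon\le1/16$ and sufficiently
small constant $\alpha$, we prove the following.
\begin{itemize}
\item With slightly fewer than $\log\log n/\log(1/\alpha)$ batches, every tester
needs $n^{\Omega(\alpha/\epsilon)}$ queries. A single batch already achieves
$n^{O(\alpha/\epsilon)}$. In this whole range, adaptivity changes the exponent by
at most an absolute constant factor.
\item With slightly more batches, $\tilde O(\log\log n)$ queries suffice.
\item If the adversary can only withhold answers, a constant number of batches
still forces polynomially many queries.
\end{itemize}
Thus a fault-tolerant tester with polylogarithmic query complexity needs
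$\Omega(\log\log n)$ batches. Up to a constant factor, this is the total number
of \emph{queries} that a sequential tester needs~\cite{AFL25}. The lower bound
also covers vanishing fault rates. With the one round of adaptivity allowed
in~\cite{CCKM24}, altering an $O(\log\log n/\sqrt{\log n})$ fraction of the
answers forces $2^{\Omega(\sqrt{\log n})}$ queries.

\section{Notations and Preliminaries}

Logarithms are to base $2$ unless indicated. We write
$d_{TV}(\mcP,\mcQ)=\frac12\sum_x|\mcP(x)-\mcQ(x)|$. For a non-empty
$S\subseteq[n]$, let $\mcD_S$ be $\mcD$ conditioned on $S$, or the uniform
distribution on $S$ if $\mcD(S)=0$. The \emph{true answer} to the query
$\COND_\mcD(S)$ is an independent sample from $\mcD_S$. A \emph{random set of
rate $t$} contains each element of $[n]$ independently with probability $t$.

\begin{definition}[Batches and faults]
An $r$-batch tester proceeds in at most $r$ steps. In each step it submits some
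number $m\ge1$ of queries, each to $\mcP$ or to $\mcQ$, chosen using its coins
and the reports from earlier steps. An adversary then produces one report per
query. It knows $\mcP$, $\mcQ$, and all queries and true answers so far,
including those of the current batch. All but at most $\alpha m$ reports equal
the true answers. An adversary that \emph{lies} may make each remaining report
any element of the queried set. An adversary that \emph{erases} must make it the
symbol $\bot$.

The tester \emph{tolerates lies (or erasures) at rate $\alpha$} if, against every
such adversary, it accepts with probability at least $2/3$ when $\mcP=\mcQ$, and
rejects with probability at least $2/3$ when $d_{TV}(\mcP,\mcQ)\ge\epsilon$. Its
query complexity is the worst-case total size of its batches.
\end{definition}

In the terminology of~\cite{CG18,CCKM24}, $r$ batches are $r-1$ rounds of
adaptivity. A tester that tolerates lies also tolerates erasures, since it can
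replace $\bot$ by any element of the set. A batch of fewer than $1/\alpha$
queries suffers no faults. Our lower bounds allow the tester to exploit this, and
our algorithms do not rely on it.

We generate samples by \emph{races}. Each runner $a$ has a weight $w_a\ge0$ and an
independent \emph{clock} $E_a$, exponential with mean $1$. The runner with the
largest $w_a/E_a$ wins. It is standard that $a$ wins with probability
$w_a/\sum_b w_b$.

\begin{lemma}\label{lem:clocks}
Two races with weights $w,w'$ and the same clocks have different winners with
probability at most $\|w-w'\|_1/\sum_a\max(w_a,w'_a)$.
\end{lemma}
\begin{proof}
Runner $a$ wins both if $\min(w_a,w'_a)/E_a>\max(w_b,w'_b)/E_b$ for all $b\ne a$.
This has probability at least $\min(w_a,w'_a)/\sum_b\max(w_b,w'_b)$. Sum over $a$.
\end{proof}

\section{Related Work}

Let $\epsilon$ be constant. With ordinary samples, equivalence testing has
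complexity $\Theta(n^{2/3})$~\cite{CDVV14}. With fully adaptive conditional
samples, the bound of Falahatgar et al.~\cite{FJOPS15} was sharpened to
$O(\log\log n)$ by Adar, Fischer and Levi~\cite{AFL25}. Acharya, Canonne and
Kamath~\cite{ACK18} proved a lower bound of $\Omega(\sqrt{\log\log n})$, which
Chakraborty, Chakraborty and Kumar~\cite{CCK24} raised to
$\tilde\Omega(\log\log n)$. For one batch, Kamath~\cite{Kam26} improved the
$\tilde O(\log^{12}n)$ bound of Kamath and Tzamos~\cite{KT19} to
$\tilde O(\log n)$, nearly matching the $\Omega(\log n)$ bound of~\cite{ACK18}.
Canonne and Gur~\cite{CG18} began the general study of rounds in property
testing. All these works assume correct answers. Their lower bounds for
equivalence carry over to our setting, where we know of no stronger ones, but
they are at most logarithmic in $n$.

Search with a bounded fraction of lies is a classical subject; see Pelc's
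survey~\cite{Pel02}. In property testing, adversaries who erase or corrupt the
input during the execution were introduced by Kalemaj, Raskhodnikova and
Varma~\cite{KRV23}, and combined with batched queries by Ben-Eliezer et
al.~\cite{BKMR}. Those adversaries modify the input between batches, whereas ours
modifies the answers to a batch it has seen.

\paragraph*{Comparison with the lower bounds of~\cite{ACK18,CCK24}.}
We borrow the shape of their instances: levels of equal mass and geometrically
varying size, perturbed in the manner of Paninski~\cite{Pan08}. Our planting step
is related to the weak conditioning oracle of~\cite{CCK24}, and the hidden scale
in Appendix~\ref{app:erasure} plays the role of their random support size. Their
analyses show that a short execution is unlikely to contain any informative
query. We face polynomially many queries, many of which are informative, and a
queried set may contain polynomially many earlier samples. The new ingredient is
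a way of disclosing the levels gradually that keeps the \emph{fraction} of
informative queries small, whatever the sets are (Lemma~\ref{lem:race}). Our two
algorithms adapt known ones, which we credit where they are used.

\section{A Polynomial Lower Bound for Few Batches}

Throughout, let
\[
\Lambda:=10^{11}\,\alpha^{-1}\log(1/\alpha).
\]
We have not optimized any constant. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/16$, let $n$ be sufficiently large in terms of $\epsilon$,
and let $(\log n)^{-0.9}\le\alpha\le\epsilon$. If $\Lambda^r\le\log n$, then every
$r$-batch tester that tolerates lies at rate $\alpha$ makes more than
$n^{\alpha/(400\epsilon)}$ queries.
\end{theorem}

Taking $r=2$ and $\alpha=10^{11}\log\log n/\sqrt{\log n}$ gives the one-round bound
stated in the introduction. The next two theorems, proved in
Appendices~\ref{app:one} and~\ref{app:many}, match the exponent and the range of
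$r$.

\begin{theorem}\label{thm:one}
For $0<\epsilon\le1$ and $0<\alpha\le\epsilon/800$, there is a one-batch tester
that tolerates lies at rate $\alpha$ and makes
$O(\alpha^{-6}\,n^{1600\alpha/\epsilon}\log n)$ queries.
\end{theorem}

\begin{theorem}\label{thm:many}
There is an absolute constant $c>0$ such that, for $0<\epsilon\le1$ and
$0<\alpha\le c\epsilon^7$, some tester tolerates lies at rate $\alpha$ with
\[
r\le\frac{\log\log(16n/\epsilon)}{\log(\epsilon/(400\alpha))}+4
\]
batches and $O_\epsilon(r\alpha^{-1}\log(r/\alpha))$ queries.
\end{theorem}

As $\alpha\to0$, both $\log\Lambda$ and $\log(\epsilon/(400\alpha))$ are
$(1+o(1))\log(1/\alpha)$. This gives the threshold.

\begin{corollary}
Fix $0<\epsilon\le1/16$ and $0<\delta<1$, and then a sufficiently small
$\alpha>0$. Let $n$ be large and $r^*=\log\log n/\log(1/\alpha)$. The optimal
query complexity of $r$-batch testers that tolerate lies at rate $\alpha$ is
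$n^{\Theta(\alpha/\epsilon)}$ for $1\le r\le(1-\delta)r^*$, with absolute
constants in the exponent. It is $\tilde O(\log\log n)$ for $r\ge(1+\delta)r^*$.
\end{corollary}

Finally, Appendix~\ref{app:erasure} extends the method to erasures.

\begin{theorem}\label{thm:erasure}
Let $0<\epsilon,\alpha\le1/16$, let $r\ge1$, and let $n$ be sufficiently large in
terms of $\epsilon$. Every $r$-batch tester that tolerates erasures at rate
$\alpha$ makes more than $\Lambda^{-r}\,n^{\Lambda^{-2r}}$ queries.
\end{theorem}

For constant $\alpha$ and $r$ this is polynomial in $n$. For constant $\alpha$, it
also shows that polylogarithmic query complexity requires
$r\ge(\frac12-o(1))\log\log n/\log\Lambda$.

This section proves Theorem~\ref{thm:main}. We explain the idea, describe the
adversary, and then analyze it.

\subsection{High-Level Overview}

The distribution $\mcP$ is mostly uniform. A $\Theta(\epsilon)$ part of its mass
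is spread evenly over $K=\Theta(\log n)$ levels, each level having about a quarter
as many elements as the one below. In a $\NO$ instance, $\mcQ$ perturbs the
weights by random signs within most levels. A tester can notice the signs in two
ways. It can see the same element repeatedly, or it can weigh an earlier sample
against something of similar weight.

The first way is blocked directly. With $q$ queries, repetitions are informative
only in about the $\log q$ heaviest levels that meet the queried set. These levels
supply an $O(\epsilon\log q/\log n)$ fraction of the answers. If
$q\le n^{\alpha/(400\epsilon)}$, the adversary can afford to suppress them all.
This is the source of the exponent, and it does not depend on $r$.

To block the second way, the adversary places each earlier sample in an interval
of levels, and answers using only these intervals. After seeing a batch, it
shrinks the intervals by a factor $\beta$, slightly smaller than $\alpha$. It lies
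on the queries whose outcome is still undetermined. Intervals of equal length
would not work: in a set containing many earlier samples, the heaviest two usually
share the top interval. We therefore make the length of each new interval
proportional to its distance from the top of the old one, as in a Whitney
decomposition. Then \emph{every} query is undetermined with probability at most
$\beta$. Levels that end up alone in an interval are exposed, so we leave them
unperturbed. They remain a small minority for nearly $\log K/\log(1/\beta)$ steps,
and this is the source of the threshold.

\subsection{Adversary Description}\label{sec:description}

\paragraph*{Nested partitions.}
Let $K\ge\Lambda^r/5$ be an integer, and put
\[
\eta=\frac1{\log(1/\alpha)}\le\frac14,\qquad
\beta=\frac{\eta\alpha}{400},\qquad
d^*=\lfloor(1+\eta)r\rfloor .
\]
We call the elements of $[K]$ \emph{levels}, and define partitions
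$\Pi_0,\Pi_1,\dots$ of $[K]$ into intervals, called \emph{blocks}. Let
$\Pi_0=\{[K]\}$. To obtain $\Pi_{d+1}$, split each block of $\Pi_d$ from the top
down. When $z$ of its levels have been used, the next block takes
$\max(1,\lfloor\beta z\rfloor)$ levels, or all remaining levels if there are
fewer. A level is \emph{active} if its block in $\Pi_{d^*}$ is not a singleton.

\begin{lemma}\label{lem:partition}
(a) Let $I\in\Pi_d$ and $J\in\Pi_{d+i}$, with $i\ge1$, $J\subseteq I$ and
$|J|\ge2$. Then $|J|\le\beta^iz$, where $z$ is the number of levels of $I$ above
$J$. (b) At least $0.99K$ levels are active.
\end{lemma}

\paragraph*{The instances.}
Take numbers $p_1,\dots,p_K$ with
\begin{equation}\label{eq:densities}
p_1\le1/4,\qquad p_{\ell+1}\le p_\ell/4,\qquad p_K\ge n^{-1/2}.
\end{equation}
Each $x\in[n]$ independently receives a \emph{type}, consisting of a level
$\lambda(x)$ and an independent uniform sign $s(x)\in\{\pm1\}$. Here
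$\lambda(x)=\ell$ with probability $p_\ell$, and $\lambda(x)=0$ with the remaining
probability. We call this law the \emph{prior}. Let $\kappa=10\epsilon/K\le1/K$.
Put $v_\mcP(x)=\kappa/p_{\lambda(x)}$, or $v_\mcP(x)=0$ if $\lambda(x)=0$. In the
$\YES$ case, $v_\mcQ=v_\mcP$. In the $\NO$ case,
$v_\mcQ(x)=(1+s(x)/2)\,v_\mcP(x)$ if $\lambda(x)$ is active, and
$v_\mcQ(x)=v_\mcP(x)$ otherwise. For $\mcD\in\{\mcP,\mcQ\}$, let $\mcD(x)$ be
proportional to $1+v_\mcD(x)$.

Consider $u$ elements with prior types, and let $X$ be the sum of $v_\mcD(x)$ over
those with $a<\lambda(x)\le b$, where $0\le a<b\le K$. In both cases,
\begin{equation}\label{eq:moments}
\E X=u\kappa(b-a),\qquad
\Var X\le\tfrac54u\kappa^2\sum_{\ell\le b}\frac1{p_\ell}\le\frac{2u\kappa^2}{p_b}.
\end{equation}

\begin{lemma}\label{lem:far}
In the $\NO$ case, $d_{TV}(\mcP,\mcQ)\ge\epsilon$ with probability $1-o(1)$ as
$n\to\infty$, uniformly over $K$ and the $p_\ell$.
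\end{lemma}

Both lemmas are proved in Appendix~\ref{app:missing}. For Theorem~\ref{thm:main}
we take $K=\lfloor(\log n)/4\rfloor$ and $p_\ell=4^{-\ell}$. The hypothesis
$\Lambda^r\le\log n$ gives $K\ge\Lambda^r/5$.

\paragraph*{The record.}
The adversary keeps a \emph{record}. It consists of a depth $d$, a set $T$ of
\emph{marked} elements and, for each $x\in T$, the block of $\Pi_d$ containing
$\lambda(x)$ and a \emph{source} in $\{\mcP,\mcQ\}$. Initially $d=0$ and
$T=\emptyset$.

Let the next batch consist of the queries $\COND_{\mcD_j}(S_j)$, $j\in[m]$. Put
$U_j=S_j\setminus T$ and $u_j=|U_j|$. Let $k_j$ be the largest level $\ell$ with
$u_jp_\ell\ge(mK)^2$, or $0$ if there is none. Let $h_j\le k_j$ be the largest
number that is $0$ or the top of a block of $\Pi_{d+1}$.
By Lemma~\ref{lem:partition}(a),
\begin{equation}\label{eq:round}
k_j-h_j\le\beta^{d+1}K.
\end{equation}

\paragraph*{Two races.}
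The \emph{true race} for query $j$ has the following runners. Each carries an
element of $S_j$.
\begin{itemize}
\item Each $x\in S_j\cap T$ is a runner of weight $v_{\mcD_j}(x)$ and carries $x$.
\item The \emph{flat} runner has weight $|S_j|$ and carries a uniform element of
$S_j$.
\item The \emph{light} runner has weight
$V_j=\sum_{x\in U_j:\lambda(x)\le h_j}v_{\mcD_j}(x)$. It carries an element $y_j$,
drawn in proportion to the terms of this sum. It is absent if $h_j=0$.
\item The \emph{heavy} runner has weight
$R_j=\sum_{x\in U_j:\lambda(x)>h_j}v_{\mcD_j}(x)$, and draws its element in the
same way.
\end{itemize}
Given the types, all clocks and carried elements are independent, so the winners'
elements are distributed exactly as the true answers. The \emph{censored race} uses
the same clocks, omits the heavy runner, and replaces $V_j$ by
$b_j:=u_j\kappa h_j$.

For a block $J=\{\ell\}$ put $\underline w(J)=\overline w(J)=\kappa/p_\ell$. For
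$|J|\ge2$ put
\begin{equation}\label{eq:bracket}
\underline w(J)=\frac{\kappa}{2p_{\min J}},\qquad
\overline w(J)=\frac{3\kappa}{2p_{\max J}}.
\end{equation}
At depth $e$, give each marked runner $a$ the values
$\underline w_a,\overline w_a$ of its block in $\Pi_e$. For the flat and light
runners, both values equal the censored weight. Runner $a$ is a \emph{sure winner
at depth $e$} if $\underline w_a/E_a>\overline w_b/E_b$ for all other runners $b$
of the censored race. The query is \emph{settled} at depth $e$ if it has a sure
winner. If $e\le d^*$, then singleton blocks of $\Pi_e$ are inactive, so every
censored weight lies in $[\underline w_a,\overline w_a]$. In that case a sure
winner does win the censored race.

\paragraph*{The script.}
The adversary aims to handle the batch as follows.
\begin{enumerate}
\item Draw $y_j$ for every $j$ with $h_j\ge1$. Abort if one of these $V_j$ is zero
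or two of the $y_j$ coincide.
\item Draw the clocks and the other carried elements. Let $d'$ be the least depth
$e\ge d+1$ at which at most $\alpha m/2$ queries are unsettled.
\item For each query settled at depth $d'$, report the element of its sure winner.
For every other query, report $\min S_j$.
\item Mark each $y_j$, with source $\mcD_j$. Set the depth to $d'$, and record the
blocks in $\Pi_{d'}$ of all marked elements.
\end{enumerate}
The depth $d'$ exists almost surely, because all blocks eventually become
singletons. In the \emph{scripted process}, the tester receives these reports
regardless of how many are lies.

The actual adversary knows the types. On receiving the true answers, it draws the
clocks and carried elements from their conditional law given those answers. It
follows the script until the script aborts or calls for more than $\alpha m$ lies
in a batch, and from that batch on it is honest. Thus it always respects its
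budget.

\subsection{Technical Analysis}

Fix a tester with at most $n^{\alpha/(400\epsilon)}$ queries. We use this bound
only on the size of each batch, so we may pad the tester to exactly $r$ batches.
All estimates hold for each fixing of its coins. The \emph{history} $H_t$ consists
of all queries, reports and records up to the end of batch $t$, and $d_t\ge t$ is
the depth at that time.

For an interval $J\subseteq[K]$, the \emph{$(\mcD,J)$-tilted law} of a type is the
prior, reweighted by $v_\mcD$ and restricted to levels in $J$. Every level
contributes $\kappa$ to the prior mean of $v_\mcD$. Hence a tilted type has a
\emph{uniform} level in $J$, in both the $\YES$ and the $\NO$ case. For a history
$H$, let $\nu_H$ be the law under which the types are independent, unmarked
elements follow the prior, and each marked element follows the law tilted by its
recorded source and block.

The \emph{planted process} is the scripted process with step~1 replaced by the
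following step.
\begin{enumerate}
\item[$1'$.] For the $j$ with $h_j\ge1$, draw $y_j\in U_j$ uniformly and
independently, conditioned on their being distinct. Redraw the type of each $y_j$
from the $(\mcD_j,[h_j])$-tilted law.
\end{enumerate}

The theorem follows from three lemmas, which we prove afterwards.

\begin{lemma}\label{lem:planted}
For every $t\le r$:
\begin{enumerate}
\item[(a)] In the planted process, the types have law $\nu_{H_t}$ given $H_t$, and
$H_t$ has the same law in the $\YES$ and $\NO$ cases.
\item[(b)] In each case, the joint laws of the types and $H_t$ in the two processes
are within total variation distance $2t/K$. Here an abort counts as a separate
outcome.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:depth}
In the planted process, $\Pr[d_r>d^*]\le0.02$.
\end{lemma}

Call a batch \emph{costly} if the true and censored races have different winners
in more than $\alpha m/2$ of its queries.

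\begin{lemma}\label{lem:costly}
Let $H$ be a history of depth $d$ and let the types have law $\nu_H$. The next
batch of the scripted process is costly with probability at most
$4\beta^{d+1}/\alpha+O(\log K/(\alpha K))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the script does not abort, that $d_r\le d^*$, and that no batch is
costly. A report is then a lie only if its query is unsettled or its two races
have different winners. So every batch is within budget, and the adversary follows
the script to the end.

We transfer Lemmas~\ref{lem:depth} and~\ref{lem:costly} to the scripted process
using Lemma~\ref{lem:planted}. The supposition fails with probability at most
\[
0.02+\sum_{t\ge1}\frac{4\beta^t}{\alpha}
+O\Big(\frac{r\log K}{\alpha K}+\frac{r^2}{K}\Big)\le0.03+o(1),
\]
since $r\le\log\log n$ and $\alpha K=\Omega((\log n)^{0.1})$. In either case, the
tester's view is therefore within distance $0.03+o(1)$ of its view in the planted
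process. That view has the same law in the two cases, so the two acceptance
probabilities differ by at most $0.06+o(1)$. By Lemma~\ref{lem:far}, a correct
tester needs a difference of $1/3-o(1)$.
\end{proof}

\paragraph*{Proof of Lemma~\ref{lem:planted}.}
We use the following estimate for a single batch. It is proved in
Appendix~\ref{app:missing} for all $p_\ell$ satisfying~\eqref{eq:densities}.

\begin{claim}\label{clm:plant}
Let the elements outside $T$ have independent prior types. Take at most $m$ triples
$(\mcD_j,U_j,h_j)$ with $U_j\cap T=\emptyset$, $h_j\ge1$ and
$|U_j|\,p_{h_j}\ge(mK)^2$. The joint laws of these types and $(y_j)$ after step~$1$
and after step~$1'$ are within distance $2/K$.
\end{claim}

We prove (a) by induction on $t$; it is clear for $t=0$. Condition on $H_{t-1}$,
and on the $y_j$, the clocks and the flat elements of batch $t$. The latter
variables are drawn without looking at the types, in the same way in both cases.
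After step~$1'$ the types are therefore independent. Each $y_j$ follows its tilted
law, and all other elements follow $\nu_{H_{t-1}}$.

For each $e$, the blocks in $\Pi_e$ of the old and new marked elements determine
whether $d'=e$ and, if so, the whole of $H_t$. Hence conditioning further on $H_t$
just restricts each marked element to its recorded block. The block of $y_j$ lies
inside $[h_j]$, because $[h_j]$ is a union of blocks of $\Pi_{d+1}$ and
$d'\ge d+1$. The resulting law is $\nu_{H_t}$, and it remains so after we average
over the variables that are not part of $H_t$. Moreover, the levels of the marked
elements were uniform on the same intervals in both cases, so $H_t$ has the same
law in both.

For (b), start a batch from the planted law at time $t-1$. By (a) and
Claim~\ref{clm:plant}, steps~$1$ and~$1'$ produce laws within distance $2/K$. The
remaining steps are identical in the two processes and cannot increase the
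distance. The triangle inequality completes the induction. \qed

\paragraph*{Proof of Lemma~\ref{lem:depth}.}
A \emph{bracket} assigns to each interval $J\subseteq[K]$ positive numbers
$\underline w(J)\le\overline w(J)$. They must be equal when $|J|=1$, and must
satisfy $\overline w(J)\le\underline w(J')$ whenever $J$ lies entirely below $J'$.
Constants are brackets. So is~\eqref{eq:bracket}, since $p_{\ell+1}\le p_\ell/4$.
The bound in the next lemma does not depend on the number of runners.

\begin{lemma}\label{lem:race}
Suppose that each of finitely many runners has a bracket, a clock, and a position
uniform on some block of $\Pi_d$, all positions and clocks being independent. Let
$i\ge1$, and evaluate each bracket on the block of $\Pi_{d+i}$ containing the
runner's position. Then there is no sure winner with probability at most $\beta^i$.
\end{lemma}

\begin{proof}
Fix a runner $a$, with position uniform on $I\in\Pi_d$. We claim that for every
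$y\ge0$,
\begin{equation}\label{eq:tail}
\Pr[\overline w_a>y]\le(1+\beta^i)\Pr[\underline w_a>y].
\end{equation}
At most one block $J\subseteq I$ of $\Pi_{d+i}$ satisfies
$\underline w(J)\le y<\overline w(J)$. If there is none, the two probabilities are
equal. Otherwise they differ by $|J|/|I|$, and $|J|\ge2$. All $z$ levels of $I$
above $J$ give $\underline w_a\ge\overline w(J)>y$, so
$\Pr[\underline w_a>y]\ge z/|I|$. Lemma~\ref{lem:partition}(a) now
gives~\eqref{eq:tail}.

Let $Y_a=E_a\max_{b\ne a}\overline w_b/E_b$, with $Y_a=0$ if $a$ runs alone. This
variable is independent of the position of $a$. Runner $a$ is a sure winner exactly
when $\underline w_a>Y_a$, and these events are disjoint. The event
$\overline w_a>Y_a$ says that $a$ wins the race with weights $\overline w$, so
almost surely it holds for exactly one $a$. Applying~\eqref{eq:tail} conditionally
on $Y_a$,
\[
\sum_a\Pr[\underline w_a>Y_a]\ge\frac1{1+\beta^i}\sum_a\Pr[\overline w_a>Y_a]
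=\frac1{1+\beta^i}\ge1-\beta^i.\qedhere
\]
\end{proof}

Condition on a history of depth $d$ in the planted process. By
Lemmas~\ref{lem:planted}(a) and~\ref{lem:race}, each query is unsettled at depth
$d+i$ with probability at most $\beta^i$. (Runners with constant brackets may be
given dummy positions.) We use only the weaker bound $3\beta^i$, so that the
calculation also serves in Appendix~\ref{app:erasure}. Markov's inequality gives
$\Pr[d'>d+i]\le6\beta^i/\alpha$ for $i\ge1$, and so $\E[d'-d-1]\le7\beta/\alpha$.
The non-negative variable $d_r-r$ thus has mean at most $7r\beta/\alpha$, and
\[
\Pr[d_r>d^*]=\Pr[d_r-r>\eta r]\le\frac{7\beta}{\eta\alpha}<0.02 .
\]
This proves Lemma~\ref{lem:depth}. \qed

\paragraph*{Proof of Lemma~\ref{lem:costly}.}
Given the types, the two races for query $j$ have different winners with some
probability $\pi_j$, independently over $j$. If $u_j=0$ then $\pi_j=0$. Otherwise
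the flat runner has weight at least $u_j$, and Lemma~\ref{lem:clocks} gives
\[
\pi_j\le\min\{1,\ (|V_j-b_j|+R_j)/u_j\}.
\]
Let $\bar\pi=\kappa(\log(mK)+1)$. From $m\le n^{\alpha/(400\epsilon)}$ and
$\log K=o(\alpha K)$ we get $\bar\pi\le(0.1+o(1))\alpha\le\alpha/8$. This is the
only use of the bound on the number of queries.

Fix $j$ and drop the subscript. Put $g=\min(K,\lfloor\log_4u\rfloor)$ and
$g'=\min(K,g+\lceil\log K\rceil)$. The definition of $k$ gives
$0\le g-k\le\log(mK)+1$. Split $R=R'+R''+R'''$ according to whether the level lies
in $(h,g]$, $(g,g']$ or $(g',K]$. By~\eqref{eq:moments} and~\eqref{eq:round},
\[
\E R'/u=\kappa(g-h)\le\bar\pi+\beta^{d+1},\qquad
\E R''/u\le\lceil\log K\rceil/K.
\]
Since $4^g\le u$, both $V/u$ and $R'/u$ have standard deviation at most
$\sqrt2/K$, and $\E V=b$. If $g'=K$ then $R'''=0$. Otherwise $u<4^{g+1}$, and
$\Pr[R'''>0]\le\frac43u\,4^{-g'-1}\le2/K^2$. Altogether,
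\begin{equation}\label{eq:excess}
\E\max(0,\pi_j-\bar\pi)\le\beta^{d+1}+O(\log K/K).
\end{equation}

The number of queries with different winners is distributed as
$|\{j:\omega_j\le\pi_j\}|$, for independent uniform $\omega_j\in[0,1]$. This is at
most $M_1+M_2$, where $M_1=|\{j:\omega_j\le\bar\pi\}|$ and
$M_2=|\{j:\bar\pi<\omega_j\le\pi_j\}|$. By~\eqref{eq:excess} and Markov's
inequality,
\[
\Pr[M_2>\alpha m/4]\le4\beta^{d+1}/\alpha+O(\log K/(\alpha K)).
\]
If $m\le K$, Markov's inequality gives
$\Pr[M_1>\alpha m/4]\le4\bar\pi/\alpha=O(\log K/(\alpha K))$. If $m>K$, we use that
$M_1$ is binomial with mean at most $\alpha m/8$. Chebyshev's inequality then
bounds the same probability by $8/(\alpha m)\le8/(\alpha K)$. \qed

\section{Conclusion}

The parallel equivalence testers of~\cite{CCKM24,Kam26} cannot be made to withstand
a constant fraction of adversarial faults without a polynomial number of queries.
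For lies at a small constant rate and fixed $\epsilon\le1/16$, we determined the
exponent up to a constant factor, and the number of batches at which the polynomial
cost disappears up to a factor that tends to $1$ as the rate tends to $0$.

For erasures our bounds are less precise. For small $\alpha$, the number of batches
needed for polylogarithmic query complexity lies between roughly $r^*/2$ and $r^*$,
and we do not know the right exponent for a constant number of batches. Both of our
adversaries use the true answers in choosing their faults. We leave open what
happens when the faulty positions must be chosen before the samples are drawn.

\appendix

\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
(a) Let $J_1\in\Pi_{d+1}$ contain $J$. It is not a singleton, and at most $z$
levels of $I$ lie above it, so $|J_1|\le\beta z$. Each of the next $i-1$ blocks on
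the way to $J$ is also not a singleton, and so has at most $\beta$ times the size
of its parent.

(b) Consider the splitting of a block $I$. A part $J$ other than the last, created
after $z$ levels were used, satisfies $\beta z\le2|J|$. If it contains the $i$-th
level of $I$ from the top, then $i\le z+|J|\le3|J|/\beta$. Writing $\sqrt{|J|}$ as
a sum of $|J|$ terms $|J|^{-1/2}$, we obtain
\[
\sum_{J}\sqrt{|J|}\le\sqrt{|I|}+\sum_{i=1}^{|I|}\sqrt{\frac3{\beta i}}
\le5\sqrt{|I|/\beta}.
\]
By induction, $\sum_{J\in\Pi_{d^*}}\sqrt{|J|}\le(25/\beta)^{d^*/2}\sqrt K$, and
this bounds the number of singletons. Now $25/\beta=10^4\alpha^{-1}\log(1/\alpha)$,
and $(25/\beta)^\eta\le10\cdot2\cdot2$. Hence
\[
(25/\beta)^{d^*}\le(4\cdot10^{-6}\Lambda)^r\le4\cdot10^{-6}\cdot5K\le10^{-4}K,
\]
and there are at most $K/100$ singletons.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $A$ be the number of active levels, and let $G$ be the set of elements with an
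active level and sign $+1$. The sums $v_\mcP([n])$, $v_\mcQ([n])$ and $v_\mcP(G)$
have means $10\epsilon n$, $10\epsilon n$ and $n\kappa A/2$. As
in~\eqref{eq:moments}, their variances are at most $2n^{3/2}$. So with probability
$1-o(1)$ all three are within $n^{0.9}$ of their means. Since
$v_\mcQ(G)=\frac32v_\mcP(G)$, we then have
\[
\mcQ(G)-\mcP(G)\ge\frac{\kappa A}{4(1+10\epsilon)}-o(1)
\ge\frac{9.9\,\epsilon}{8}-o(1)\ge\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:plant}]
Put $N=(mK)^2$. By~\eqref{eq:moments}, $V_j/b_j$ has mean $1$ and variance at most
$2/N$. Thus $\Pr[V_j<b_j/2]\le8/N$. If $V_j\ge b_j/2$, then step~1 gives any
particular value of $y_j$ probability at most
$(3\kappa/(2p_{h_j}))/(b_j/2)\le3/N$. So step~1 aborts with probability at most
$8m/N+3\binom m2/N\le10/K^2$.

Let $\nu(\tau)$ be the prior probability of the type vector $\tau$. Let $(y_j)$ be
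distinct elements with $y_j\in U_j$ and $1\le\lambda(y_j)\le h_j$ under $\tau$.
Step~1 produces the outcome $(\tau,(y_j))$ with probability
\[
\nu(\tau)\prod_jv_{\mcD_j}(y_j)/V_j.
\]
The $(\mcD_j,[h_j])$-tilted law has density $v_{\mcD_j}/(\kappa h_j)$ with respect
to the prior on these levels. So step~$1'$ produces the same outcome with
probability at least
\[
\nu(\tau)\prod_jv_{\mcD_j}(y_j)/b_j,
\]
as conditioning on distinctness only increases it. The ratio of the second
probability to the first is at least $\prod_j(V_j/b_j)$, and
$\min\{1,\prod_j(V_j/b_j)\}\ge1-\sum_j|V_j/b_j-1|$. The distance between the two
laws is therefore at most
\[
\Pr[\text{abort}]+\sum_j\E|V_j/b_j-1|\le\frac{10}{K^2}+m\sqrt{\frac2N}\le\frac2K.
\qedhere
\]
\end{proof}

\section{A Lower Bound against Erasures}\label{app:erasure}

We prove Theorem~\ref{thm:erasure}. An erasing adversary cannot replace a heavy
answer by a harmless one, and the positions it erases are visible. We therefore
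move the levels far apart and shift them by a hidden amount $\theta$. The adversary
discloses $\theta$ gradually, in the same way as the level of a marked element.

\paragraph*{The instances.}
Let $K=\lceil\Lambda^r/5\rceil$ and $B=n^{1/(4K^2)}$. As $K\le\Lambda^r/4$, we have
$\sqrt B/K\ge\Lambda^{-r}n^{\Lambda^{-2r}}$. So it suffices to rule out testers
with $q$ queries, where $1\le q\le\sqrt B/K$. Draw $\theta$ uniformly from $[K]$
and use the instances of Section~\ref{sec:description} with
\[
p_\ell=B^{\,\theta-K(\ell+1)}.
\]
These satisfy~\eqref{eq:densities}, because $B\ge K^2\ge4$ and $K(K+1)\le2K^2$. The
record now also contains the block of $\Pi_d$ that contains $\theta$.

\paragraph*{The races.}
Let $k_j=k_j(\theta)$ be the largest level $\ell$ with $u_jp_\ell\ge B$, or $0$ if
there is none. Define $h_j,V_j,R_j,b_j,y_j$ from it as before. Call $\theta$
\emph{critical} for query $j$ if $1/B<u_jp_\ell<B$ for some $\ell$. The exponents
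$\theta-K(\ell+1)$ are distinct integers for distinct pairs $(\theta,\ell)$, so at
most two values of $\theta$ are critical. The function $k_j$ is non-decreasing. If
$k_j(\theta)<k_j(\theta+1)$, then some level has $1\le u_jp_\ell<B$ at $\theta$, so
$\theta$ is critical. Hence $k_j$ is constant on any block without critical values.

We generate the true answer by merging the flat, light and heavy runners into one
\emph{background} runner, of weight $W_j=|S_j|+V_j+R_j$. It carries the flat, light
or heavy element according to the piece in which an independent uniform $\omega_j$
falls, when $[0,1]$ is cut at $|S_j|/W_j$ and $(|S_j|+V_j)/W_j$. The \emph{nominal}
race and the nominal piece use the same clocks and the same $\omega_j$, with $b_j$
in place of $V_j$ and
\[
\widehat W_j(\theta)=|S_j|+u_j\kappa\,k_j(\theta)
\]
in place of $W_j$.

Multiply all weights by $B^\theta$, which changes no winner. The
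bracket~\eqref{eq:bracket} of a marked runner then no longer depends on $\theta$.
The nominal weight $f_j(\theta)=B^\theta\widehat W_j(\theta)$ of the background
runner is increasing in $\theta$. Give this runner the position $\theta$ and the
bracket $\underline w(J)=f_j(\min J)$, $\overline w(J)=f_j(\max J)$. A query is now
\emph{settled} at depth $e$ if both of the following hold:
\begin{itemize}
\item its nominal race has a sure winner at depth $e$;
\item the block of $\theta$ in $\Pi_e$ is a singleton or contains no value critical
for the query.
\end{itemize}
For a settled query, this block determines $k_j$, $h_j$, $b_j$ and $\widehat W_j$.

\paragraph*{The script.}
First draw the clocks and choose $d'$ as in step~2. Then perform step~1, but only
for the queries settled at depth $d'$, and mark only their $y_j$. Report $\bot$ for
each unsettled query. If the sure winner is marked, report it. If it is the
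background runner, report the flat element, $y_j$ or $\bot$, according as the
nominal piece is flat, light or heavy. Update all recorded blocks to depth $d'$.
The planted process again uses step~$1'$ in place of step~1. The actual adversary
follows the script until it aborts or its reports cannot be obtained by at most
$\alpha m$ erasures, and is honest from that batch on.

\paragraph*{The planted process.}
We claim that, given the history $H$, the shift $\theta$ is uniform on its recorded
block, and that given $\theta$ as well, the types have law $\nu_H$. We also claim
that $H$ has the same law in the $\YES$ and $\NO$ cases.

Assume this before a batch. Tilted laws do not depend on $\theta$, so $\theta$ and
the marked levels are independent and uniform on their blocks. Fix the clocks, the
$\omega_j$ and the flat elements. For each $e$, the blocks in $\Pi_e$ of $\theta$
and of the marked levels determine whether $d'=e$. They also determine which queries
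are settled and, for these, the sure winners, the nominal pieces and the $h_j$.
Given these data, step~$1'$ draws the $y_j$ and their levels from a law that depends
neither on $\theta$ nor on the case. So the new history only restricts $\theta$ and
each marked level to its block, and both claims persist.

Conditionally on $\theta$, the old marked types and the clocks, the unmarked types
follow the prior. Since $B\ge(mK)^2$, Claim~\ref{clm:plant} applies to the settled
queries with $h_j\ge1$. As in Lemma~\ref{lem:planted}(b), the joint laws of
$\theta$, the types and $H_t$ in the two processes are within distance $2t/K$.

\paragraph*{The adversary can follow the script.}
We bound four bad events. The first two are evaluated in the planted process, and
the last two in a scripted batch started from the planted law.
\begin{enumerate}
\item \emph{The value $\theta\in[K]$ is not active.} This has probability at most
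$0.01$.

\item \emph{$d_r>d^*$.} By Lemma~\ref{lem:race}, a query has no sure winner at
depth $d+i$ with probability at most $\beta^i$. By Lemma~\ref{lem:partition}(a),
$\theta$ lies in a non-singleton block with a critical value with probability at
most $2\beta^i$. The calculation for Lemma~\ref{lem:depth} gives the bound $0.02$.

\item \emph{In some batch, more than $\alpha m/2$ nominal pieces are heavy.}
By~\eqref{eq:round}, each is heavy with probability
$u_j\kappa(k_j-h_j)/\widehat W_j\le\beta^{d+1}$. Markov's inequality gives the bound
$\sum_{t\ge1}2\beta^t/\alpha\le0.01$.

\item \emph{Some query for which $\theta$ is not critical has different true and
nominal winners, or different true and nominal pieces.} Given $\theta$ and the
types, the winners differ with probability at most $|W_j-\widehat W_j|/|S_j|$, by
Lemma~\ref{lem:clocks}. The two cut points move by at most
$(2|W_j-\widehat W_j|+|V_j-b_j|)/|S_j|$ in total. Every level $\ell>k_j$ has
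$u_jp_\ell\le1/B$, so $U_j$ meets these levels with probability at most $2/B$. With
their contribution removed, $W_j$ has mean $\widehat W_j$. By~\eqref{eq:moments},
this truncated sum and $V_j$ both have standard deviation at most $u_j\sqrt{2/B}$.
The probability for one query is thus at most $2/B+4\sqrt{2/B}\le8/\sqrt B$. Over
all batches it is at most $8r/K$.
\end{enumerate}

Suppose that none of these events occurs and that the script does not abort. Then
the recorded block of $\theta$ is never a singleton, so $\theta$ is not critical for
any settled query. Also every nominal weight lies within its bracket, so sure winners
win the nominal race. Hence every report other than $\bot$ is the true answer, and
each batch has at most $\alpha m$ erasures.

The transfers between the two processes cost at most $2r(r+2)/K$ in total, and
$K\ge10^{11r}$. In either case the tester's view is therefore within distance $0.05$
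of its planted view. Its two acceptance probabilities differ by at most $0.1$, so by
Lemma~\ref{lem:far} it is not correct. \qed

\section{An $n^{O(\alpha/\epsilon)}$-Query Non-Adaptive Algorithm}\label{app:one}

We prove Theorem~\ref{thm:one}; the parameters below are local to this appendix. As
in~\cite{KT19,Kam26}, we condition on random sets of geometrically spaced rates. We
use only $O(\epsilon/\alpha)$ rates, and average the discrepancies instead of looking
for one large one. Inequality~\eqref{eq:chain} is a relative of the tail-discrepancy
lemma of~\cite{FJOPS15}. Put
\[
k=\Big\lfloor\frac{\epsilon}{800\alpha}\Big\rfloor,\quad t_j=n^{-j/k},\quad
\sigma=\frac{\epsilon}{100k}\ge8\alpha,\quad \zeta=\frac{\epsilon}{24k},\quad
\gamma=\frac{\zeta^2}{48},\quad s=\Big\lceil\frac{16n^{1/k}}{\gamma}\Big\rceil,
\]
and $\Delta(S)=\max_{|A|\le s}|\mcP_S(A)-\mcQ_S(A)|$. A \emph{test set} is a random
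set of rate $t_j$, with $j$ uniform in $\{0,\dots,k-1\}$. An empty set is replaced
by $\{1\}$.

\begin{lemma}\label{lem:testset}
If $d_{TV}(\mcP,\mcQ)\ge\epsilon$, then a test set satisfies $\E\Delta(S)\ge\sigma$.
\end{lemma}

\begin{proof}
Let $G=\{x:\mcP(x)>\mcQ(x)\}$ and $L_0=[n]$. For $1\le j\le k$, let
$L_j=\{x:\max(\mcP(x),\mcQ(x))\le\gamma t_j\}$. For $j<k$, divide $L_j$ into three
\emph{cells}: $L_{j+1}$, and the parts of $L_j\setminus L_{j+1}$ inside and outside
$G$. Let $\mu_j=\min(\mcP(L_j),\mcQ(L_j))$. Let $\delta_j$ be the distance between
the laws of the cell under $\mcP_{L_j}$ and $\mcQ_{L_j}$, with $\delta_j=0$ if
$\mu_j=0$.

Generate samples from $\mcP$ and $\mcQ$ by revealing their cells for $j=0,1,\dots$,
coupled optimally for as long as they agree. They first disagree at step $j$ with
probability at most $\mu_j\delta_j$. If they never disagree, then they agree on
membership in $G$ or both lie in $L_k$. Since $\mcP(L_k)\le\gamma$,
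\begin{equation}\label{eq:chain}
\epsilon\le\mcP(G)-\mcQ(G)\le\gamma+\sum_{j<k}\mu_j\delta_j .
\end{equation}

Fix $j$ with $\mu_j>6\zeta$, and let $S$ have rate $t=t_j$. With probability at
least $1/2$, the following three statements hold.
\begin{itemize}
\item $\mcP(S)\le4t$. This fails with probability at most $1/4$.
\item $|S\setminus L_{j+1}|\le s$. The mean is at most $2t/(\gamma t_{j+1})\le s/8$,
so this fails with probability at most $1/8$.
\item $|\mcD(C\cap S)/t-\mcD(C)|\le\zeta$ for the three cells $C$ and both $\mcD$.
Each variance is at most $\gamma$ (it is zero if $j=0$), so this fails with
probability at most $6\gamma/\zeta^2=1/8$.
\end{itemize}
Assume that they hold. For non-zero non-negative vectors $a,b$, the normalized
vectors are within total variation distance $\|a-b\|_1/\|a\|_1$. Conditioning on
$L_j\cap S$ instead of $L_j$ thus moves each law of the cell by at most
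$3\zeta/\mu_j$. Next, within $S$, each cell or its complement has at most $s$
elements. So the three cell masses under $\mcP_S$ and $\mcQ_S$ differ by at most
$3\Delta(S)$ in total, while $\mcP_S(L_j)\ge(\mu_j-3\zeta)/4\ge\mu_j/8$. Therefore
$\delta_j\le(6\zeta+24\Delta(S))/\mu_j$.

It follows that $\E[\Delta(S)\mid j]\ge(\mu_j\delta_j-6\zeta)/48$, which is trivially
true also when $\mu_j\le6\zeta$. Averaging over $j$ and using~\eqref{eq:chain} gives
$\E\Delta(S)\ge(\epsilon-\gamma-\epsilon/4)/(48k)\ge\sigma$.
\end{proof}

The tester draws $R=\Theta(\sigma^{-2})$ test sets, and queries each
$M=\Theta(s\sigma^{-2}\log n)$ times under each distribution. It evaluates $\Delta$
on the empirical distributions of the reports, and rejects if the average $Z$ of the
$R$ values exceeds $\sigma/2$.

Apply Hoeffding's inequality and a union bound over the at most $(n+1)^s$ sets $A$.
With probability at least $0.9$, all $R$ values computed from the true answers are
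accurate to $\sigma/10$, and the average of the exact values is within $\sigma/10$ of
$\E\Delta(S)$. A lie changes $Z$ by at most $1/(RM)$, so all lies together change it
by at most $2\alpha\le\sigma/4$. Hence $Z\le0.35\sigma$ if $\mcP=\mcQ$, and
$Z\ge0.55\sigma$ if they are $\epsilon$-far. The number of queries is
$2RM=O(\sigma^{-6}n^{1/k}\log n)$, and $1/k\le1600\alpha/\epsilon$. \qed

\section{An $\tilde O(\log\log n)$-Query Algorithm above the Threshold}
\label{app:many}

We prove Theorem~\ref{thm:many}, again with local parameters. The tester searches for
the scale of a sampled element, as in~\cite{FJOPS15,AFL25}. It then checks a variant
of the distinguisher $(i,S)$ of~\cite{CCKM24}, with one pair query in place of their
tail statistic. Put
\[
g=\lceil24/\epsilon\rceil,\qquad w=\lfloor1/(16g\alpha)\rfloor,\qquad
\zeta=\epsilon^4/10^8,\qquad \gamma=\epsilon^2\zeta/(2\cdot10^6).
\]
Choose $c$ so that $\alpha\le c\epsilon^7$ implies $\alpha\le\gamma/(96g)$. Every
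probability below is estimated from $M=\Theta(\gamma^{-2}\log(gwr))$ independent
trials. By Hoeffding's inequality we may assume, losing probability $0.01$, that every
estimate would be accurate to $\gamma/8$ if its trials were answered truthfully.

\paragraph*{Finding a witness.}
Call $x$ a \emph{witness} if $\mcQ(x)\le(1-\epsilon/2)\mcP(x)$ and
$F(x):=\mcP(\{y:\mcP(y)\le\mcP(x)\})\ge\epsilon/4$. A witness has
$\mcP(x)\ge\epsilon/(4n)$. Suppose that $d_{TV}(\mcP,\mcQ)\ge\epsilon$. The elements
violating the first condition contribute at most $\epsilon/2$ to
$\sum_x\max(0,\mcP(x)-\mcQ(x))$, so those satisfying it have $\mcP$-mass at least
$\epsilon/2$. Those violating the second have mass at most $\epsilon/4$. Hence the
witnesses have mass at least $\epsilon/4$.

The first batch draws $M$ samples from $\mcP$, and the tester picks $g$
\emph{candidates} independently and uniformly from the reports. In the far case, at
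least an $\epsilon/8$ fraction of the reports are witnesses. So some candidate is a
witness with probability at least $1-e^{-3}>0.95$.

\paragraph*{Finding its scale.}
For a candidate $x$, let $\psi(t)$ be the probability that $\COND_\mcP(S\cup\{x\})$
returns $x$, where $S$ is a fresh random set of rate $t$. If $x$ is a witness, then
\begin{equation}\label{eq:psi}
\frac{\mcP(x)}{\mcP(x)+t}\le\psi(t)\le\frac{24\,\mcP(x)}{\epsilon t}.
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, the elements of $S$ no
heavier than $x$ have total mass with mean $tF(x)$ and variance at most
$t\mcP(x)F(x)$. This mass is below $tF(x)/2$ with probability at most
$4\mcP(x)/(tF(x))$, and so $\psi(t)\le6\mcP(x)/(tF(x))$.

Label a rate \emph{small} if the estimate of $\psi$ is at least $3/8$, and
\emph{large} otherwise. We search among the rates $2^{-i}$ with
$-1\le i\le I:=\lceil\log(4n/\epsilon)\rceil$. The rate $2$ is labeled large and the
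rate $2^{-I}$ small without queries. For each candidate we maintain an interval of
indices whose first end is labeled large and whose last end is labeled small. A batch
labels at most $w$ evenly spaced interior indices, and we keep a piece with the same
property. Since $w+1\ge\epsilon/(400\alpha)$, all intervals have length one after at
most $\lceil\log(I+1)/\log(\epsilon/(400\alpha))\rceil$ batches. Let $\hat p$ be the
rate at the large end of the final interval.

Each of these batches has at most $gwM$ queries, hence at most $M/16$ lies, so every
estimate has error less than $1/8$. For a witness, \eqref{eq:psi} then shows that
large rates exceed $\mcP(x)$ and that small rates are below $96\mcP(x)/\epsilon$. The
same holds for the two initial labels. Therefore
\[
\mcP(x)<\hat p<192\,\mcP(x)/\epsilon.
\]

\paragraph*{The final check.}
For each candidate $x$, put $t=\min(1,\hat p/\zeta)$, and let $S$ consist of $x$ and a
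random set of rate $t$. Let $\phi_\mcD(y)$ be the probability that
$\COND_\mcD(\{x,y\})$ returns $x$, and define
\[
a_\mcD=\E_{y\sim\mcD}\,\phi_\mcD(y),\qquad
b_\mcD=\E_{y\sim\mcD_S}\,\phi_\mcD(y),\qquad
c_\mcD=\mcD_S(x).
\]

\begin{claim}
If $x$ is a witness and $\mcP(x)<\hat p<192\mcP(x)/\epsilon$, then with probability
at least $0.97$ one of $|a_\mcP-a_\mcQ|$, $|b_\mcP-b_\mcQ|$, $|c_\mcP-c_\mcQ|$ exceeds
$\gamma$.
\end{claim}

\begin{proof}
Let $X_\mcD=\sum_{y\in S}\mcD(y)\phi_\mcD(y)$. Each term is at most
$\mcD(x)\le\mcP(x)$. So $X_\mcD$ has mean $ta_\mcD+(1-t)\mcD(x)$ and variance at most
$t(1-t)\mcP(x)$. Either $t=1$ or $\mcP(x)\le\zeta t$. By the inequalities of Chebyshev
and Markov, with probability at least $0.97$ we have $\mcP(S)\le101t$ and, for both
$\mcD$,
\[
|X_\mcD/t-a_\mcD|\le\zeta+10\sqrt\zeta\le\epsilon^2/800.
\]
We have $a_\mcP\ge F(x)/2\ge\epsilon/8$. On the event above, also
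$b_\mcP\ge c_\mcP\ge\mcP(x)/(101t)\ge\epsilon\zeta/20000$.

Suppose that all three differences are at most $\gamma$. Then each quantity for $\mcQ$
is within a factor $1\pm\epsilon/100$ of the one for $\mcP$. In particular
$a_\mcQ>0$, which forces $\mcQ(x)>0$. For both distributions we therefore have
$\mcD(x)=X_\mcD\,c_\mcD/b_\mcD$, and
\[
\frac{\mcQ(x)}{\mcP(x)}\ge
\frac{1-\epsilon/50}{1+\epsilon/100}\cdot\frac{1-\epsilon/100}{1+\epsilon/100}
>1-\frac\epsilon2 .
\]
This contradicts the assumption that $x$ is a witness.
\end{proof}

The last two batches estimate these $6g$ quantities. The first draws the samples $y$,
and the second makes the pair queries. Couple each trial with a truthful one, using the
same pair answer whenever $y$ was reported correctly. The two outcomes can differ only
if the trial contains a lie. The two batches contain at most
$12g\alpha M\le\gamma M/8$ lies, so every estimate is accurate to $\gamma/4$.

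The tester rejects if two corresponding estimates differ by more than $\gamma/2$. If
$\mcP=\mcQ$, it accepts with probability at least $0.99$. In the far case it rejects
with probability at least $1-0.01-0.05-0.03$. The search is accompanied by three other
batches and $I+1\le\log(16n/\epsilon)$, which gives the stated bound on $r$. The number
of queries is $O(rgwM)=O_\epsilon(r\alpha^{-1}\log(r/\alpha))$. \qed

\end{document}
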